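# Finite-Time Extinction and the Divergence Threshold of Signed Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong negative recommendations must be to force divergence in the state-reversion model of Shi, Proutiere, Johansson, Baras and Johansson. For fixed sampling, attention and connectivity constants, and a positive weight at most $1/(2n)$, the worst-case threshold over networks of $n$ nodes is $n!/2^n$ up to polynomial factors. The obstruction is arithmetic: at certain negative weights, all states become exactly zero in finite time almost surely. A weight $\beta$ has this effect on some network, regardless of the positive weight, if and only if $1/\beta$ is a root of a monic integer polynomial whose other coefficients are even and whose roots all have positive real part. These weights are dense, and each of them extinguishes all large members of one fixed family of networks. Without the parity condition, the same criterion describes the positive weights that can give finite-time consensus in the relative-state-reversion model regardless of the negative weight.

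**Keywords.** Signed networks, Random graphs, Consensus dynamics, Matrix mortality, Algebraic integers

## 1 Introduction

### 1.1 Motivation

Linear averaging is a basic model of how beliefs spread among agents who trust one another [6]. Signed graphs add distrust to this picture. In Altafini's model [4], an agent averages with the reversed state of a hostile neighbor. In the repelling model, it moves away from that neighbor. Both models are surveyed in [5].

Shi, Proutiere, Johansson, Baras and Johansson [1] placed these two rules in a common random framework. Arcs are sampled from a changing signed environment, positive and negative recommendations carry weights $\alpha$ and $\beta$, and each kind receives random attention. For the state-reversion rule, under connectivity and independence assumptions, they proved convergence for small weights. For small $\alpha$ they proved almost sure divergence once $\beta$ exceeds a threshold $\beta_\star$.

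Their proof of divergence takes $\beta>16n^{n+1}$ [1, Lemma 5]. The journal version also needs a weight of order $n^{n+O(1)}$, and describes the derivation as conservative [2, Lemma 5 and Remark 6]. One might indeed expect a far smaller threshold, since a single negative interaction amplifies a typical state by a factor of order $\beta$.

How large is the threshold really, and what could keep a network bounded under such strong amplification? This paper answers both questions.

### 1.2 Contribution

With the other constants fixed and $\alpha\le 1/(2n)$, we show that the worst-case threshold is $n!\,2^{-n}$ up to polynomial factors. The upper bound improves those of [1, 2] by a factor $(2e)^n$, again up to polynomial factors. It needs neither independence of the arcs nor strong connectivity. We know of no earlier lower bound that grows with $n$.

The lower bound comes from *extinction*: at special weights, the whole state vanishes after finitely many steps. We determine exactly which values of $\beta$ can cause this for all $\alpha$. For instance, $\beta=(3+\sqrt7)/2$ can, whereas $\beta=3$ and $\beta=2+\sqrt3$ cannot. The networks need not be tailored to $\beta$. It suffices to place enough nodes on a ring, with friendly ring neighbors, all other pairs hostile, and independently sampled arcs.

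Finite-time consensus has been studied with freely chosen time-varying weights [9, 10] and for gossiping with weight $1/2$ [7]. In [7, 8], a terminating gossip sequence is combined with the Borel–Cantelli lemma to obtain robustness to hostile links, and we borrow that step. Our difficulty is to produce a terminating sequence from a single prescribed irrational weight. The link between vanishing matrix products and Lyapunov exponents is also known [11], and vanishing products near random $2\times2$ cocycles with singular components are studied in [12]. Our construction adapts a lattice argument of Lind [13] and uses a positivity theorem of Pólya [14].

### 1.3 Paper Organization

Section 2 recalls the model. Section 3 states and proves the results on extinction and divergence under state reversion. Section 4 treats finite-time consensus under relative-state reversion, and Section 5 concludes.

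### Graph Theory, Notations and Terminologies

All digraphs are simple. Node $i$ *listens to* $j$ if $(j,i)$ is an arc. For a digraph $H$, let $(A_H)_{ij}$ be $1$ if $i$ listens to $j$ and $0$ otherwise, and let $\Delta_H$ be the diagonal matrix of in-degrees. Put
$$L_H=\Delta_H-A_H,\qquad Q_H=\Delta_H+A_H,\qquad \Phi_n=n!/2^n .$$

The all-one vector is $\mathbf 1$, and $\mathbb N$ contains $0$. The matrix $S_i(c)$ multiplies coordinate $i$ by $c$. For $i\ne j$, the *transvection* $T_{ij}(r)$ adds $r$ times coordinate $j$ to coordinate $i$.

An algebraic integer is *positive-stable* if all roots of its minimal polynomial have positive real part. It is *even* if all non-leading coefficients of that polynomial are even.

## 2 Network Dynamics and Node Updates

### 2.1 Dynamic Signed Graphs and Random Interactions

We use the model of [1]. The node set is $\mathcal V=\{1,\dots,n\}$ with $n\ge3$. The environment is a deterministic sequence of signed digraphs $\mathcal G_t$. At time $t$, a random subgraph $G_t$ of $\mathcal G_t$ is drawn, independently over time. Its positive and negative parts are $G_t^+$ and $G_t^-$. A *network* is an environment together with these sampling laws.

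**Definition 1.** Let $n\ge5$ and $p\in(0,1)$. Place $1,\dots,n$ on a ring, and let $\mathcal K_n$ contain both arcs between every two nodes that are not ring neighbors. In the *ring network* $\mathcal N_n$ the environment is constant: the arcs of $\mathcal K_n$ are negative, and both arcs between ring neighbors are positive. At each time, all arcs are sampled independently with probability $p$.

### 2.2 Node Updates

The attentions $B_t$ and $D_t$ are Bernoulli variables with constant means $b,d\in(0,1)$. All of the $B_t,D_t,G_t$ are independent. The state $s(t)\in\mathbb R^n$ follows $s(t+1)=W_ts(t)$, where
$$W_t=I-\alpha B_tL_{G_t^+}-\beta D_tQ_{G_t^-}\tag{1}$$
in the *state-reversion model*, and
$$W_t=I-\alpha B_tL_{G_t^+}+\beta D_tL_{G_t^-}\tag{2}$$
in the *relative-state-reversion model*.

## 3 The State-Reversion Model

In this section the dynamics is (1), with $\alpha\ge0$ and $\beta>0$.

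### 3.1 Main Results

**Definition 2.** The weight $\beta$ *extinguishes* a network if, for every $\alpha\ge0$ and every $s(0)$, almost surely $s(t)=0$ for all large $t$. A network *diverges* at given weights if $\mathbb P(\|s(t)\|_\infty\to\infty)=1$ for Lebesgue-almost every $s(0)$.

The first theorem identifies the extinguishing weights.

**Theorem 1.** *For $\beta>0$ the following are equivalent.*

*(i) $1/\beta$ is an even positive-stable algebraic integer.*

*(ii) $\beta$ extinguishes $\mathcal N_n$ for all sufficiently large $n$.*

*(iii) For some network and some $\alpha$ that is zero or transcendental over $\mathbb Q(\beta)$, the initial states with $\mathbb P(s(t)=0\text{ for some }t)>0$ form a set of positive measure.*

The rational weights satisfying (i) are $1/2,1/4,1/6,\dots$. The irrational ones are dense in $(0,\infty)$, because $1/\beta$ may be any positive number $2(u-v\sqrt2)$ with positive integers $u,v$. The weight $(3+\sqrt7)/2$ corresponds to the polynomial $x^2-6x+2$. The weight $2+\sqrt3$ corresponds to $x^2-4x+1$ and fails only the parity condition.

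For divergence we use two assumptions, with constants $p\in(0,1)$ and $K\ge1$.

**A1.** Every arc of $\mathcal G_t$ belongs to $G_t$ with probability at least $p$.

**A2.** In any $K$ consecutive graphs $\mathcal G_t$, every node has an incoming negative arc at least once.

The divergence results of [1, 2] assume A1 and the following strengthening of A2.

**A3.** Over any $K$ consecutive graphs $\mathcal G_t$, the positive arcs form a strongly connected graph, and so do the negative arcs. Arcs are sampled independently, with probabilities bounded away from one.

The ring network satisfies all three assumptions for every $K$.

**Theorem 2.** *Assume A1 and A2, and let $\alpha\in[0,1/(2n)]$. If*
$$\beta>\max\big\{8n^{5/2}\Phi_n,\ (3n^2)^{2K/(pd)}\big\},$$
*then the network diverges, at an exponential rate.*

Fix $p,K,b,d$. Let $\beta_\star(n,\alpha)$ be the infimum of all $\beta_0$ such that every $n$-node network satisfying A1 and A2 diverges for every $\beta>\beta_0$. The next result shows that the factorial in Theorem 2 cannot be avoided.

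**Theorem 3.** *For every $n\ge33$, some weight $\beta_n\ge n^{-27}\Phi_n$ extinguishes $\mathcal N_n$. Consequently, for $n\ge n_0(p,K,d)$ and all $\alpha\in[0,1/(2n)]$,*
$$n^{-27}\,\frac{n!}{2^n}\ \le\ \beta_\star(n,\alpha)\ \le\ 8n^{5/2}\,\frac{n!}{2^n}.$$
*The same bounds hold if $\beta_\star$ is defined using only networks that also satisfy A3.*

Exact extinction needs an exact weight, but convergence to zero survives small perturbations.

**Proposition 1.** *Suppose $\beta^\dagger$ extinguishes $\mathcal N_n$. For all $\beta$ in some open interval around $\beta^\dagger$, all $\alpha\in[0,1/(2n)]$ and all $s(0)$, the state of $\mathcal N_n$ tends to zero exponentially almost surely.*

On the other hand, in a stationary network only a small fraction of the weights below the threshold fail to give divergence.

**Proposition 2.** *Assume A1 and A2, a constant environment, and identically distributed $G_t$. Fix $\alpha\in[0,1/(2n)]$. Then the network diverges for all $\beta>0$ outside a set of Lebesgue measure at most $2e(3n^2)^{2/(pd)}$.*

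For such $\alpha$, a large ring network therefore diverges at some weight polynomial in $n$, dies out at a factorially large weight, and diverges again at all sufficiently large weights.

### 3.2 Supporting Lemmas

Lemmas 1–6 construct vanishing products of update matrices, and Lemmas 7–8 bound update matrices from below. Lemmas 1, 3 and 4 involve a sign $\varepsilon\in\{1,-1\}$. The case $\varepsilon=-1$ is used in Section 4.

**Lemma 1.** *A number $\lambda>0$ is an eigenvalue of $\Delta_H+\varepsilon A_H$ for some digraph $H$ if and only if it is a positive-stable algebraic integer.*

*Proof.* If $\lambda$ is such an eigenvalue, it is an algebraic integer, and its conjugates are nonzero eigenvalues of the same matrix. Each lies in a Gershgorin disc $|z-k|\le k$, so it has positive real part.

For the converse we adapt the idea of [13]. Embed $\Lambda=\mathbb Z[\lambda]$ in a complex coordinate space by all its field embeddings, and use the maximum norm. Then $\Lambda$ is a lattice in its real span, so every point of that span is within some fixed distance $r$ of $\Lambda$. Choose an integer $N$ so large that $\vartheta=\max_{\lambda'}|1-\lambda'/N|<1$, where $\lambda'$ ranges over the conjugates. Put
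$$\rho=\max\{1,\,2r/(1-\vartheta)\},\qquad P=\{x\in\Lambda:\|x\|\le\rho\}.$$
The set $P$ is finite and contains $1$.

For $x\in P$ and $0\le l\le N$, choose $y_l\in\Lambda$ within distance $r$ of $l(1-\lambda/N)x$, with $y_0=0$ and $y_N=(N-\lambda)x$. The differences $q_l(x)=y_l-y_{l-1}$ have norm at most $\vartheta\rho+2r\le\rho$. Thus
$$q_l(x)\in P,\qquad \sum_{l=1}^Nq_l(x)=(N-\lambda)x .$$

Let $H$ have node set $P\times\{1,\dots,N\}\times\{0,1\}$, and let $(x,k,u)$ listen to the $N$ nodes $(q_l(x),l,1-u)$. This digraph is simple. The vector with entry $(-\varepsilon)^ux$ at $(x,k,u)$ is an eigenvector with eigenvalue $\lambda$. ∎

**Lemma 2.** *If an algebraic number $c$ has no conjugate in $[0,\infty)$, then $-1\in\mathbb N[c]$.*

*Proof.* Some integer multiple $h\in\mathbb Z[x]$ of the minimal polynomial is positive on $[0,\infty)$. Pólya's theorem [14] states that, for a polynomial positive on $[0,\infty)$, all coefficients of $(1+x)^Mh(x)$ are positive when $M$ is large. Evaluate this polynomial at $c$ and subtract $1$. ∎

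For the next three lemmas, fix $\gamma>0$ with $\gamma\ne1$ such that $\lambda=1/\gamma$ is a positive-stable algebraic integer. Fix an integer $m$ larger than every real conjugate of $\lambda$, and put
$$\theta=1-\gamma,\qquad R_+=\mathbb N[\theta,\theta^{-1}],\qquad R=\mathbb Z[\theta,\theta^{-1}].$$
The monic equation of $\lambda$ shows that $\lambda\in\mathbb Z[\gamma]$, so $\gamma$ is a unit of $R$. The real conjugates of $1-m\gamma$ and $1-2m\gamma$ are negative, so Lemma 2 applies to both numbers.

A *move* is a matrix $I-\gamma(\Delta_H+\varepsilon A_H)$ with $H$ a subgraph of $\mathcal K_n$. A *word* is a finite product of moves.

A set $\mathcal U\subset\mathcal V$ is *anchored* at $z\notin\mathcal U$ if $z$ is adjacent in $\mathcal K_n$ to all of $\mathcal U$. Consider the words in which only nodes of $\mathcal U$ listen, and only to nodes of $\mathcal U\cup\{z\}$. Such a word fixes all states outside $\mathcal U$ and acts on the others by
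$$s_{\mathcal U}\mapsto Ps_{\mathcal U}+s_zv .\tag{3}$$
We call $P$ its *linear part*. The set $\mathcal U$ is *erasable* if some linear part is zero. This does not depend on the choice of anchor.

Let $\Gamma$ be the set of all nonzero real multiples of linear parts. It is closed under multiplication. Although moves cannot be run backwards, $\Gamma$ contains a large group.

**Lemma 3.** *Let $\mathcal U$ be anchored, with $|\mathcal U|\ge\max\{m+3,5\}$.*

*(i) $\Gamma$ contains $T_{ij}(r)$ for all distinct $i,j\in\mathcal U$ and all $r\in R$.*

*(ii) Let $X\in\Gamma$ be diagonal. Every rearrangement of its diagonal gives an element of $\Gamma$. If $X$ is singular, then $\mathcal U$ is erasable. Otherwise $X^{-1}\in\Gamma$.*

*Proof.* (i) Letting $i$ listen to the anchor gives $S_i(\theta)\in\Gamma$. Since
$$\prod_{j\ne i}S_j(\theta)=\theta\,S_i(\theta^{-1}),\tag{4}$$
we also have $S_i(\theta^{-1})\in\Gamma$.

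Fix $i$, and let $J$ be its set of $\mathcal K_n$-neighbors in $\mathcal U$. Then $|J|\ge m$. Letting $i$ listen to $j\in J$ gives $x_i\mapsto\theta x_i-\varepsilon\gamma x_j$. Preceding this by $S_i(\theta^{-1})$ gives $T_{ij}(-\varepsilon\gamma)$. Conjugating by powers of $S_i(\theta)$ and multiplying, we obtain $T_{ij}(-\varepsilon\gamma r)\in\Gamma$ for all $r\in R_+$.

Put $c=1-m\gamma$. By Lemma 2, $-1\in\mathbb N+\mathbb Nc+\dots+\mathbb Nc^a$ for some $a$. Hence
$$R_++cR_++\dots+c^aR_+=R .\tag{5}$$
Let $Y$ be the linear part of a move in which $i$ listens to $m$ nodes of $J$ and nobody else listens. For $r_{lj}\in R_+$, put $X_l=\prod_{j\in J}T_{ij}(-\varepsilon\gamma r_{lj})$. The product $X_0YX_1Y\cdots YX_a$ changes only $x_i$, and replaces it by
$$c^ax_i+\sum_{j\in J}\Big(f_j-\varepsilon\gamma\sum_{l=0}^ac^lr_{lj}\Big)x_j .$$
Here the $f_j\in R$ do not depend on the $r_{lj}$. By (5), and since $\gamma$ is a unit, the coefficients of the $x_j$ can be made arbitrary elements of $R$.

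Making them all zero gives $S_i(c^a)\in\Gamma$ for every $i$. As in (4), it follows that $S_i(c^{-a})\in\Gamma$. Cancelling the factor $c^a$ now gives $T_{ij}(r)\in\Gamma$ for all $j\in J$ and $r\in R$.

Finally, ring neighbors $i,j\in\mathcal U$ have a common $\mathcal K_n$-neighbor $l\in\mathcal U$, because $|\mathcal U|\ge5$. For them we use $T_{ij}(r)=T_{il}(r)T_{lj}(1)T_{il}(-r)T_{lj}(-1)$.

(ii) The signed swap $T_{ij}(1)T_{ji}(-1)T_{ij}(1)$ and its inverse lie in $\Gamma$. Conjugation by it exchanges two diagonal entries of $X$. The product of all cyclic rearrangements of $X$ is $(\det X)I$, which gives the other two assertions. ∎

Call a digraph a *ladder* if its nodes of positive in-degree can be numbered $1,\dots,k$ so that each $j<k$ listens to $j+1$ and to none of $j+2,\dots,k$. The remaining nodes, which listen to nobody, are *ground nodes*.

**Lemma 4.** *(i) Let $\mathcal U$ be as in Lemma 3. Suppose the subgraph of $\mathcal K_n$ induced on $\mathcal U$ contains a ladder $H$ such that $\lambda$ is an eigenvalue of $\Delta_H+\varepsilon A_H$. Then $\mathcal U$ is erasable.*

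*(ii) There is $u_0$, independent of $n$, such that every anchored set with at least $u_0$ nodes is erasable.*

*Proof.* Consider the linear part of the move along any ladder inside $\mathcal U$. We multiply it on both sides by transvections over $R$, which keeps it in $\Gamma$ and preserves its determinant.

The rows of the nodes outside $\{1,\dots,k\}$ are identity rows, and we use them to clear their columns. For $j=1,\dots,k-1$ in turn, the entry in position $(j,j+1)$ is the unit $-\varepsilon\gamma$. We use it to clear the rest of its row and then the rest of its column, which does not alter columns $j+2,\dots,k$. Signed swaps then give a diagonal matrix in $\Gamma$ whose diagonal entries, with at most one exception, are units of $R$.

(i) Here the determinant is zero, so Lemma 3(ii) applies.

(ii) By Lemma 1, some digraph $H$ makes $W=I-\gamma(\Delta_H+\varepsilon A_H)$ singular. Gaussian elimination reduces $W$ to a singular diagonal matrix by finitely many transvections over $\mathbb Q(\gamma)$. Their entries lie in $R[1/M]$ for some integer $M\ge2$. It remains to make these transvections available.

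The ring $R/MR$ is finite, because $R$ is a torsion-free abelian group of finite rank. Choose $\ell\ge2$ with $(\varepsilon\gamma)^\ell\equiv1 \pmod{MR}$. Let $H'$ be a directed cycle of length $\ell$ whose nodes also listen to the same $M-1$ ground nodes. This is a ladder, and its move has determinant
$$\psi=(1-M\gamma)^\ell-(\varepsilon\gamma)^\ell\in MR .$$

Any $\mathcal U$ contains a clique of $\mathcal K_n$ with at least $|\mathcal U|/3$ nodes. We can therefore choose $u_0\ge\max\{m+3,5\}$ so that both $H$ and $H'$ fit inside $\mathcal U$ whenever $|\mathcal U|\ge u_0$.

If $\psi=0$, part (i) applies. Otherwise $\Gamma$ contains a diagonal matrix $X$ with a unit multiple of $\psi$ in any prescribed position $i$ and units elsewhere, together with its inverse. The conjugates $X^{-l}T_{ij}(r)X^l$, for $l\ge0$ and $r\in R$, give all transvections over $R[1/\psi]\supseteq R[1/M]$. Thus $\Gamma$ contains a singular diagonal matrix, and Lemma 3(ii) applies. ∎

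Erasing leaves multiples of the anchor's state behind. Removing them is where parity enters.

**Lemma 5.** *Let $\varepsilon=1$ and $\gamma=\beta$, and suppose $\lambda=1/\beta$ is even. Let $n\ge18$, and suppose every anchored set containing $\mathcal U_0=\{18,\dots,n\}$ is erasable. Then some word is the zero matrix.*

*Proof.* Call the eight nodes $2,4,\dots,16$ *registers*, and denote them by $r_1,\dots,r_8$. They are adjacent in $\mathcal K_n$ to each other and to all of $\mathcal U_0$.

It suffices to find a word that sets node $r_1=2$ to zero for every initial state. Indeed, we can then erase $\mathcal V\setminus\{1,2,3\}$ with anchor $2$, and afterwards $\mathcal V\setminus\{5,6,7\}$ with anchor $6$. By (3), all states become zero.

*Step 1: copying.* For distinct registers $i$ and $z$, erase $\mathcal U_0\cup\{i\}$ with anchor $z$. This replaces $s_i$ by $\kappa s_z$ for a constant $\kappa$, and fixes the other registers. Permuting the registers preserves the graph induced on $\mathcal U_0$ and the registers, so the same $\kappa$ can be used for all pairs. If $\kappa=0$ we are done, so assume $\kappa\ne0$.

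*Step 2: arithmetic.* For $k=2,3$, let $\Gamma_k$ consist of the $k\times k$ matrices $X$ with the following property: for some word and some $\omega\neq 0$, the word replaces the contents $x$ of the first $k$ registers by $\omega Xx$, whatever the other states are. Each $\Gamma_k$ is closed under products and nonzero scalar multiples. An element of $\Gamma_3$ whose first two outputs do not involve $x_3$ yields an element of $\Gamma_2$.

Copy $r_1,r_2,r_3$ to $r_4,r_5,r_6$. Copying again from there, we can load each of $r_1,r_2,r_3,r_7,r_8$ with any of $\kappa^2x_1,\kappa^2x_2,\kappa^2x_3$. Hence $\Gamma_3$ contains every map $x\mapsto(x_i,x_j,x_l)$, repetitions allowed.

After loading, we may also let $r_1$ listen to $r_7$, or to both $r_7$ and $r_8$. With $\tau=1-2\beta$, this shows that $\Gamma_3$ contains the three maps
$$x_1\mapsto\tau x_1,\qquad x_1\mapsto\theta x_1-\beta x_2,\qquad x_1\mapsto\tau x_1-2\beta x_2,\tag{6}$$
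each of which fixes $x_2$ and $x_3$. If $\tau=0$ we are done. Otherwise, permutations and the identity (4) for $\tau$ give $S_i(\tau^{\pm1})\in\Gamma_3$. The third map in (6) then gives $T_{ij}(-2\beta)\in\Gamma_3$ for all $i\ne j$.

Put $c=1-2m\beta$. The map $x\mapsto(x_1,x_2,x_1)$ followed by $T_{13}(-2\beta)^m$ gives $\operatorname{diag}(c,1)\in\Gamma_2$. Its inverse is a multiple of $\operatorname{diag}(1,c)$, so it also lies in $\Gamma_2$. Conjugation gives $T_{12}(-2\beta c^l)\in\Gamma_2$ for all $l\ge0$. By Lemma 2, $T_{12}(2\beta)\in\Gamma_2$ as well.

*Step 3: producing zero.* Apply $(x_1,x_2)\mapsto(x_2,x_2)$, and write the first coordinate as $(2\xi-1)x_2$, with $\xi=1$ initially. The second map in (6) sends $\xi$ to $\theta\xi$, while $T_{12}(\pm2\beta)$ sends $\xi$ to $\xi\pm\beta$. By Horner's rule we can reach
$$\xi=\theta^a+\beta g(\theta)$$
for every $a\ge1$ and every $g\in\mathbb Z[x]$ of degree at most $a$.

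Since $\lambda$ is even, dividing its minimal equation by the leading term gives $1=2\beta h(\beta)$ with $h\in\mathbb Z[x]$. For $a>\deg h$,
$$\tfrac12=1-\beta h(\beta)=\theta^a+\beta\big(1+\theta+\dots+\theta^{a-1}-h(1-\theta)\big).$$
Thus $\xi=1/2$ is reachable, and it leaves zero in $r_1$. ∎

We next construct a very small even eigenvalue. The graph is a nearly bipartite variant of the familiar path with backward arcs, on which a random walk has a factorial hitting time.

**Lemma 6.** *For $k\ge9$ there is a ladder $H$ on $1,\dots,k$ and two ground nodes with the following properties. Arcs among $1,\dots,k-1$ join nodes of opposite parity, and only node $k$ listens to the ground nodes. The matrix $Q_H$ has an even eigenvalue $\lambda$ with*
$$0<\lambda<2^{k-3}/(k-3)!,$$
*and all conjugates of $\lambda$ have modulus at most $k+3$.*

*Proof.* Let $I_j=\{i:1\le i<j,\ j-i\text{ odd}\}$. Each node $j<k$ listens to $j+1$ and to $I_j$, so its in-degree is $a_j=1+\lfloor j/2\rfloor$. Node $k$ listens to both ground nodes and to a set $J\subseteq\{1,\dots,k-1\}$ chosen below.

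Define integer polynomials in $x$ by
$$z_1=1,\qquad z_{j+1}=(a_j-x)z_j-\sum_{i\in I_j}z_i,\qquad \chi=(|J|+2-x)z_k+\sum_{i\in J}(-1)^{k-i}z_i .$$
Then $z_j(0)=1$, $\deg z_j=j-1$ and $\deg\chi=k$, and all leading coefficients are $\pm1$. Every root $x$ of $\chi$ is an eigenvalue of $Q_H$. The eigenvector has entries $(-1)^{j-1}z_j(x)$ and vanishes on the ground nodes.

*Parity.* Over $\mathbb F_2$, the polynomials $z_i+z_k$ with $i<k$ form a basis of the polynomials of degree less than $k$ that vanish at $0$. This space contains $x^k+xz_k$. Since $\chi\equiv xz_k+\sum_{i\in J}(z_i+z_k)$, we can choose $J$ so that $\chi\equiv x^k\pmod 2$. Every monic integer factor of $\chi$ is then a power of $x$ modulo $2$, so all roots of $\chi$ are even.

*A small root.* Let $0<x\le1/4$ and $\delta_j=1-z_j$. Then
$$\delta_{j+1}=x+(a_j-x)\delta_j-\sum_{i\in I_j}\delta_i ,$$
so $\delta_1=0$, $\delta_2=x$, $\delta_3=(3-x)x$ and $\delta_4=(2-x)\delta_3$. We claim that $\delta_{j+1}\ge\frac32\delta_j$ for all $j<k$. This holds for $j\le3$. If $j\ge4$ and it holds below $j$, then $\sum_{i\in I_j}\delta_i\le\frac{2/3}{1-4/9}\delta_j=\frac65\delta_j$. Therefore
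$$\delta_{j+1}\ge\big(\lfloor j/2\rfloor-\tfrac12\big)\delta_j\ge\max\{\tfrac32,\tfrac{j-2}2\}\,\delta_j .$$
This proves the claim and gives $\delta_k\ge x\,(k-3)!/2^{k-4}$.

At $x_1=2^{k-3}/(k-3)!\le1/4$ we thus have $\delta_k\ge2$. Choose $x_0\in(0,x_1]$ with $\delta_k(x_0)=2$. At $x_0$ we have $z_k=-1$ and $|z_i|\le1$ for all $i$. Hence $\chi(x_0)\le x_0-2<0$, whereas $\chi(0)\ge2$. Take a root $\lambda\in(0,x_0)$.

*Conjugates.* Let $Q'$ be the block of $Q_H$ on $1,\dots,k$, and let $w=(1,\dots,1,4,k)^T$. For $j\le k-2$, the ratio $(Q'w)_j/w_j$ is at most $2a_j+3\le k+3$. It is at most $(7k+3)/8$ for $j=k-1$, and at most $k+1+(k+2)/k$ for $j=k$. So $Q'w\le(k+3)w$, and the nonnegative matrix $Q'$ has spectral radius at most $k+3$. Every conjugate of $\lambda$ is a root of $\chi$, hence an eigenvalue of $Q'$. ∎

The next lemma sharpens [1, Lemma 5]. As there, we follow a chain of nodes whose absolute states are nearly maximal. The gain comes from counting only earlier nodes of the opposite sign.

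**Lemma 7.** *Let $W=F-\beta Q$, where $F=I-\alpha L_{H'}$ and $Q=Q_H$ for any digraphs $H',H$ on $\mathcal V$. If $0\le\alpha\le1/(2n)$ and $\beta\ge8n^{5/2}\Phi_n$, then $\|Wx\|_\infty\ge\|x\|_\infty/(2n)$ for all $x\in\mathbb R^n$.*

*Proof.* Suppose $\|x\|_\infty=1$ and $\|Wx\|_\infty<1/(2n)$. The matrix $F$ is stochastic, with $F_{ii}\ge(n+1)/(2n)$. In particular, $\|Qx\|_\infty\le\eta:=2/\beta<1/2$. Write $x_i=\sigma_i(1-\delta_i)$ with $\sigma_i=\pm1$ and $\delta_i\in[0,1]$, and put
$$w_i=1+\big|\{j:\sigma_j\ne\sigma_i,\ \delta_j<\delta_i\}\big|\le n .$$

*Claim.* If $\delta_i\le1/(2n)$, then some $j$ satisfies $\sigma_j\ne\sigma_i$ and $\delta_i<\delta_j\le\eta+w_i\delta_i$.

Indeed, $\sigma_i(Fx)_i\ge2F_{ii}-1-\delta_i\ge1/(2n)$. Consequently
$$0<\sigma_i(Qx)_i=\sum_j\big(|x_i|+\sigma_ix_j\big)\le\eta ,$$
where $j$ ranges over the in-neighbors of $i$ in $H$. A term equals $\delta_j-\delta_i$ if $\sigma_j\ne\sigma_i$, and is at least $1-\delta_i$ otherwise. At most $w_i-1$ terms are negative, and each of those is at least $-\delta_i$. So some term is positive and at most $\eta+(w_i-1)\delta_i<1-\delta_i$. Its index proves the claim.

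Start at a node $i_1$ with $\delta_{i_1}=0$, and suppose repeated use of the claim has produced $i_1,\dots,i_\ell$ with $\ell\ge2$. These nodes are distinct, so $\ell\le n$. The sets counted in $w_{i_l}$ and $w_{i_{l+1}}$ are disjoint, and both omit $i_{l+1},\dots,i_\ell$. Thus $w_{i_l}+w_{i_{l+1}}\le n-\ell+l+2$.

Let $\Pi=\prod_{l<\ell}w_{i_l}$. Since $w_{i_1}=1$, the arithmetic–geometric mean inequality gives
$$\Pi^2=w_{i_1}w_{i_{\ell-1}}\prod_{l=1}^{\ell-2}w_{i_l}w_{i_{l+1}}\le n\prod_{j=3}^n(j/2)^2=4n\Phi_n^2 .$$
Iterating the bound in the claim,
$$\delta_{i_\ell}\le n\eta\Pi\le4n^{3/2}\Phi_n/\beta\le1/(2n).$$
The chain can therefore always be extended, which contradicts $\ell\le n$. ∎

**Lemma 8.** *Under the assumptions of Lemma 7,*
$$|\det W|\ge(3n^2)^{-n}\beta^{\operatorname{rank}Q}.$$
*If $a$ nodes have positive in-degree in $H$, then $\operatorname{rank}Q\ge a/2$.*

*Proof.* Let $\mathrm{sv}_i$ denote the $i$th largest singular value. Lemma 7 gives $\mathrm{sv}_i(W)\ge1/(2n^{3/2})$, and $\|F\|_2\le\sqrt n$. By Weyl's inequality,
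$$\beta\,\mathrm{sv}_i(Q)\le\mathrm{sv}_i(W)+\sqrt n\le3n^2\,\mathrm{sv}_i(W).$$
Hence $\mathrm{sv}_i(W)\ge(3n^2)^{-1}\max\{1,\beta\,\mathrm{sv}_i(Q)\}$. The product of the nonzero eigenvalues of the integer matrix $Q^TQ$ is a positive integer. Multiplying over $i$ proves the determinant bound.

For the rank, choose one node in each strongly connected component of $H$ that has no entering arc. At most $(n-a)+a/2$ nodes are chosen. Suppose $Qx=0$ and $x$ vanishes at these nodes. If $|x_i|$ is maximal, then $(Qx)_i=0$ forces $x_j=-x_i$ for every in-neighbor $j$. Following arcs backwards we reach a chosen node, so $x=0$. The kernel therefore has dimension at most $n-a/2$. ∎

### 3.3 Proofs of the Main Results

In this subsection, moves and words are taken with $\varepsilon=1$ and $\gamma=\beta$.

#### Proof of Theorem 1

(i) ⇒ (ii). Since $1$ is not even, $\beta\ne1$. For $n\ge u_0+17$, Lemmas 4(ii) and 5 give a zero word, of length $\ell$ say.

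For each subgraph $H$ of $\mathcal K_n$, the event $\{B_t=0,\ D_t=1,\ G_t^-=H\}$ has a positive probability that does not depend on $t$. On this event $W_t$ is the move along $H$, whatever $\alpha$ is. Disjoint blocks of $\ell$ slots therefore realize the zero word independently with the same positive probability. Almost surely one of them does, and the state is zero from then on.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). There are only countably many finite products of update matrices, and the kernel of a nonzero matrix is a null set. So some product $\prod_l(I-\alpha L_{H'_l}-\beta Q_{H_l})$ vanishes. Its entries are polynomials in $\alpha$ over $\mathbb Z[\beta]$. By the assumption on $\alpha$ they also vanish at $0$, so
$$\prod_l(I-\beta Q_{H_l})=0 .\tag{7}$$
Some factor is singular, and Lemma 1 shows that $\lambda=1/\beta$ is a positive-stable algebraic integer.

Since $Q_H\mathbf 1=2\Delta_H\mathbf 1$, every factor in (7) maps the set $\mathbf 1+2\beta\,\mathbb Z[\beta]^n$ into itself. This set therefore contains $0$, that is, $1=2\beta h(\beta)$ for some $h\in\mathbb Z[x]$. With $k=\deg h$, the number $\lambda$ is a root of the monic integer polynomial $x^{k+1}-2x^kh(1/x)$. Its minimal polynomial divides this one, so it is a power of $x$ modulo $2$. ∎

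#### Proof of Theorem 2

The variables $X_t=\operatorname{rank}(D_tQ_{G_t^-})$ are independent and bounded. By A1, A2 and Lemma 8, their sum over any $K$ consecutive slots has expectation at least $npd/2$.

Let $P_t=W_{t-1}\cdots W_0$. We have $\|P_t\|_2\ge|\det P_t|^{1/n}$. Lemma 8 and Kolmogorov's strong law then give, almost surely,
$$\liminf_{t\to\infty}\frac1t\log\|P_t\|_2\ \ge\ \frac{pd}{2K}\log\beta-\log(3n^2)>0 .\tag{8}$$

Fix a sample path satisfying (8), and let $v_t$ be a top right singular unit vector of $P_t$. In any fixed ball, the set $\{x:|v_t^Tx|<t^{-2}\}$ has measure $O(t^{-2})$. By the first Borel–Cantelli lemma, almost every $x$ satisfies $\|P_tx\|_2\ge t^{-2}\|P_t\|_2$ for all large $t$. Fubini's theorem completes the proof. ∎

#### Proof of Theorem 3

Put $k=n-24\ge9$. Take $H$ and $\lambda$ from Lemma 6, and let $\beta_n=1/\lambda$. Then
$$\beta_n>(n-27)!/2^{n-27}\ge n^{-27}\Phi_n .$$
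The number $\lambda$ is even, and it is positive-stable by Lemma 1. We may take $m=k+4$.

The set $\mathcal U_0=\{18,\dots,n\}$ consists of $k+7=m+3$ consecutive ring positions. Place the nodes of $H$ there in four groups: the odd nodes below $k$, the even nodes below $k$, node $k$, and the two ground nodes. Leave one empty position between consecutive groups. This uses $k+5$ positions, and no arc of $H$ joins ring neighbors. So $H$ is a subgraph of $\mathcal K_n$ inside $\mathcal U_0$.

By Lemma 4(i), every anchored set containing $\mathcal U_0$ is erasable. Lemma 5 gives a zero word, and $\beta_n$ extinguishes $\mathcal N_n$ as in the proof of Theorem 1.

Since $\mathcal N_n$ satisfies A1–A3, this proves the lower bound on $\beta_\star$ for both classes of networks. The upper bound follows from Theorem 2, because $8n^{5/2}\Phi_n\ge(3n^2)^{2K/(pd)}$ for large $n$. ∎

#### Proof of Proposition 1

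The argument leading to (7), applied with $\alpha=0$, gives a sequence of $\ell$ subgraphs of $\mathcal K_n$ whose word vanishes at $\beta^\dagger$. Let $q>0$ be the probability that a block of $\ell$ slots realizes this sequence, with $B_t=0$ and $D_t=1$ throughout.

Choose $C\ge1$ bounding the norms of all update matrices for $\alpha\le1/(2n)$ and $\beta\le\beta^\dagger+1$. Choose $\eta\in(0,1)$ with $q\log\eta+\ell\log C<0$. By continuity, the word has norm at most $\eta$ for all $\beta$ near $\beta^\dagger$. Almost surely, an asymptotic fraction $q$ of the blocks realize it, while every other block has norm at most $C^\ell$. The product therefore tends to zero exponentially. ∎

#### Proof of Proposition 2

Since the environment is constant, A2 holds with $K=1$. For each realization $W_0=F-\beta Q$, the determinant is a polynomial in $\beta$ of degree at most $\operatorname{rank}Q$. Letting $\beta\to\infty$ in Lemma 8 shows that the degree equals $\operatorname{rank}Q$ and that the leading coefficient has modulus at least $(3n^2)^{-n}$.

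Let $\nu$ be the expected counting measure of the roots. It has finite support and mass $\nu(\mathbb C)\ge npd/2$. For all $\beta>0$,
$$u(\beta):=\mathbb E\log|\det W_0|\ \ge\ -n\log(3n^2)+\int\log|\beta-\zeta|\,d\nu(\zeta).\tag{9}$$
If $u(\beta)>0$, the strong law and the last paragraph of the proof of Theorem 2 give divergence.

The set $X=\{\beta>0:u(\beta)\le0\}$ is bounded. Suppose its measure $\mu$ is positive. For every $\zeta\in\mathbb C$,
$$\int_X\log|\beta-\zeta|\,d\beta\ \ge\ \int_{-\mu/2}^{\mu/2}\log|y|\,dy=\mu\log\frac{\mu}{2e}.$$
Integrating (9) over $X$ gives $\nu(\mathbb C)\log\frac{\mu}{2e}\le n\log(3n^2)$, and the stated bound follows. ∎

## 4 The Relative-State-Reversion Model

Under (2), constant vectors are fixed. The counterpart of extinction is therefore *finite-time consensus*: $s(t)\in\mathbb R\mathbf 1$ for some $t$, and hence for all later times.

### 4.1 Main Result

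Let $\mathcal N_n'$ be the ring network with all signs exchanged.

**Theorem 4.** *For $\alpha>0$ the following are equivalent under (2).*

*(i) $1/\alpha$ is a positive-stable algebraic integer.*

*(ii) For all sufficiently large $n$, every $\beta\ge0$ and every $s(0)$, the network $\mathcal N'_n$ reaches finite-time consensus almost surely.*

*(iii) For some network and some $\beta\ge 0$ that is zero or transcendental over $\mathbb Q(\alpha)$, finite-time consensus has positive probability for a set of initial states of positive measure.*

Thus a dense set of positive weights makes all large networks $\mathcal N'_n$ immune to repulsion of any strength, as the weight $1/2$ does for the gossip sequences in [7, 8]. The required size depends on $\alpha$. There is no conflict with the divergence results [1, Theorem 6] and [3, Theorem 3]. They assume $\alpha<1/(2(n-1))$, in which case every matrix $I-\alpha L_H$ is invertible.

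### 4.2 Proof of the Main Result

(i) ⇒ (ii). Take $\varepsilon=-1$ and $\gamma=\alpha$. For large $n$, the sets $\mathcal V\setminus\{1,2,3\}$ and $\mathcal V\setminus\{5,6,7\}$, anchored at $2$ and $6$ respectively, are erasable. If $\alpha\ne1$, this is Lemma 4(ii). If $\alpha=1$, simply let every node of the set listen to the anchor.

All moves fix $\mathbf 1$, so an erasing word has $v=\mathbf 1$ in (3). Erasing the two sets in turn therefore gives every node the state of node $2$. In $\mathcal N_n'$, each move occurs with positive probability on an event where $D_t=0$. The resulting word occurs almost surely, whatever $\beta$ is, as in the proof of Theorem 1.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). The preimage of $\mathbb R\mathbf 1$ under a finite product of update matrices is a subspace, and there are countably many such products. So one of them maps all of $\mathbb R^n$ into $\mathbb R\mathbf 1$. It has a singular factor $I-\alpha L_H+\beta L_{H'}$. The determinant of this factor is a polynomial in $\beta$ over $\mathbb Z[\alpha]$, so the assumption on $\beta$ gives $\det(I-\alpha L_H)=0$. Lemma 1 now applies. ∎

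## 5 Conclusions

The superexponential weight in the divergence theorem of [1] reflects a real feature of the state-reversion model. For $\alpha\le1/(2n)$ and fixed remaining constants, the worst-case threshold is $n!/2^n$ up to polynomial factors, and a constant environment with independently sampled arcs already attains this order. The cause is finite-time extinction, which is possible for all positive weights simultaneously exactly when $1/\beta$ is an even positive-stable algebraic integer.

Three questions are left open. We have not optimized the polynomial factors in Theorem 3. We give no quantitative bounds on the extinction time or on the width of the intervals in Proposition 1; the former may be enormous and the latter tiny. Finally, the necessity statements in Theorems 1 and 4 do not cover a nonzero second weight that is algebraic over the field generated by the first, where positive and negative arcs may combine to produce further vanishing products.
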